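# Almost Everywhere Convergence of Hybrid-Extragradient Schemes for Equilibrium Problems, Nonexpansive Mappings, and Monotone Mappings

Claude

*Autonomous unpublished manuscript*

We study pointwise convergence of methods that seek a common solution, assumed to exist, of finitely many monotone equilibrium problems, a fixed point problem for a nonexpansive mapping, and a monotone Lipschitz variational inequality. In $L^2(0,1)$, every deterministic method that always converges in norm to the solution nearest to its starting point has, on some problem, iterates that are unbounded at almost every point. In contrast, an explicit and arbitrarily small perturbation of the anchor makes the hybrid-extragradient scheme converge both in norm and almost everywhere in $L^2$, and quasi-everywhere in $H_0^1$ and $H^s$. No order preservation is assumed. We find the sharp order of the trade-off between the maximal function of the iterates and the distance of their limit from the nearest solution. Finally, we consider convex path functionals that do not increase on subsequences, with bounds of at most quadratic growth. Up to an arbitrarily small loss, a convergent deterministic method in $L^2(0,1)$ can guarantee such an inequality exactly when it holds for martingales.

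## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the nearest point mapping onto $C$. The mapping $S:C\to C$ is nonexpansive, with fixed point set $\mathrm{Fix}(S)$, and $A:C\to H$ is monotone and $L$-Lipschitz continuous.

For bifunctions $F_1,\dots,F_M:C\times C\to\mathbb R$, the system of equilibrium problems of Combettes and Hirstoaga [1] asks for $x\in C$ with
$$F_k(x,y)\ge0,\quad\forall y\in C,\quad k=1,\dots,M. \tag{1.1}$$
We write $\mathrm{EP}(F_k)$ for the solution set of the $k$th problem (see [2]), and $\mathrm{VI}(C,A)$ for the set of $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$
The aim is to approximate, from a starting point $x_0\in H$, an element of
$$\Omega=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)\cap\bigcap_{k=1}^M\mathrm{EP}(F_k). \tag{1.3}$$

Mann's iteration [3] need not converge in norm, as Genel and Lindenstrauss [4] showed. In 2008, Takahashi et al. [5] obtained norm convergence to $P_{\mathrm{Fix}(S)}x_0$ by projecting the fixed anchor $x_0$ onto shrinking sets:
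$$\begin{gathered}y_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\end{gathered}\tag{1.4}$$

Using Korpelevič's extragradient step [6] and the resolvents $T_r^F$ recalled below, Peng et al. [7] extended this method to (1.3). With $C_1=C$, their scheme computes from $x_n\in C_n$
$$\begin{aligned}
u_n&=T^{F_M}_{r_{M,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\
y_n&=P_C(u_n-\lambda_nAu_n),\\
w_n&=\alpha_nx_n+(1-\alpha_n)SP_C(u_n-\lambda_nAy_n),\\
C_{n+1}&=\{z\in C_n:\|w_n-z\|\le\|x_n-z\|\},
\end{aligned}\tag{1.5}$$
and selects
$$x_{n+1}=P_{C_{n+1}}x_0,\quad n\ge0. \tag{1.6}$$
They proved that $x_n\to P_\Omega x_0$ in norm. Norm convergence to the nearest solution is also the conclusion for the method of Nakajo and Takahashi [8], for Halpern's iteration [9], and for later extensions of (1.4) such as [10, 11].

When $H$ is a function space, such theorems leave open whether the computed values $x_n(\omega)$ converge. Menshov [12] showed that an orthogonal series may converge in $L^2$ and diverge almost everywhere. Burkholder [13] found a linear contraction of $L^2$ whose Cesàro means, a special case of Halpern's iteration, diverge almost everywhere. For positive linear contractions, Akcoglu [14] proved almost everywhere convergence. In the nonlinear case, Krengel [15] showed that Cesàro means can fail to converge pointwise even for order preserving mappings. Wittmann [16] obtained a pointwise theorem for modified means of a class of order preserving mappings on $L^1$. We know of no earlier method that converges almost everywhere for every nonexpansive mapping of $L^2$ with a fixed point.

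In this paper, we construct such a method for the whole problem (1.3) and determine the limits on what any deterministic method can do. Put $d=\operatorname{dist}(x_0,\Omega)$.

1. For each $\delta>0$, moving the anchor in (1.6) by less than $\delta$ gives norm and almost everywhere convergence in $L^2$ to a solution within $\delta$ of $P_\Omega x_0$. Moreover, $\|\sup_n|x_n-x_0|\|\le d\,(60+3\log^+(d/\delta))$. See Theorem 3.1 and Corollary 3.2, which also cover Sobolev spaces.
2. In $L^2(0,1)$, no deterministic method achieves this convergence with $\delta=0$, and the logarithm cannot be improved (Theorem 3.4). In particular, the scheme (1.5)–(1.6) can diverge almost everywhere.
3. If any solution is accepted as the limit, then the attainable pathwise inequalities of the class described in the abstract are, up to an arbitrarily small loss, the martingale inequalities (Theorem 3.6). Thus the infimum of the constants in the maximal inequality is $2$, and an $r$-variation inequality is attainable exactly for $r>2$.

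Several ideas come from elsewhere. The perturbation is built from the stop operators of hysteresis theory [17], and its use resembles the pathwise proofs of martingale inequalities in [18, 19]. Kesselheim et al. [20] design online algorithms by combining the minimax principle with posterior means and martingale inequalities, and Lemma 3.5 uses the same mechanism. Online selection from nested convex sets, with total movement as the cost, is studied in [21]. Our lower bounds use a resisting oracle in the sense of [22], together with Menshov's example.

## 2. Preliminaries

The projection onto a nonempty closed convex set $D$ is nonexpansive. For $x\in H$ and $z\in D$, it satisfies
$$\langle x-P_Dx,z-P_Dx\rangle\le0, \tag{2.1}$$
$$\|z-P_Dx\|^2\le\|z-x\|^2-\|P_Dx-x\|^2, \tag{2.2}$$
and (2.1) characterizes $P_Dx$ among the points of $D$.

Every bifunction is subject to the conditions of [2]:

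(A1) $F(x,x)=0$ on $C$;

(A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;

(A4) every $F(x,\cdot)$ is convex and lower semicontinuous.

A *problem* is a choice of $C,S,A,F_1,\dots,F_M$ as above with $\Omega\ne\emptyset$. The set $\Omega$ is then closed and convex. The parameters in (1.5) always satisfy $\alpha_n\ge0$ and
$$\sup_n\alpha_n<1,\qquad0<\inf_n\lambda_n\le\sup_n\lambda_n<1/L,\qquad\inf_{k,n}r_{k,n}>0. \tag{2.3}$$

For a closed convex cone $K\subset H$, put $K^*=\{a:\langle a,v\rangle\ge0\ \forall v\in K\}$, and write $x\le y$ when $y-x\in K$. The cone is *obtuse* if $K^*\subset K$. The cone of nonnegative functions is obtuse in each of the following spaces.

- In $L^2(\mu)$, we have $K^*=K$.
- In $H_0^1(U)$, with $U$ bounded and open and with the Dirichlet inner product, $a\in K^*$ gives $0\le\langle a,a^-\rangle=-\|a^-\|^2$.
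- In $H^s(\mathbb R^m)$, $s>0$, with the Bessel inner product, $a\in K^*$ gives $\int a\varphi=\langle a,(I-\Delta)^{-s}\varphi\rangle\ge0$ for all nonnegative $\varphi\in L^2$, because the Bessel kernel is positive.

The following lemmas collect the known material that we use.

**Lemma 2.1** (See [1, 2]). *Let $F$ satisfy (A1)–(A4). For $r>0$ and $x\in H$, exactly one point $z=T_r^Fx$ of $C$ satisfies $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(F)$.*

**Lemma 2.2** (Compare [7]). *Run (1.5) on a problem, with arbitrary choices $x_n\in C_n$. Then each $C_n$ is closed and convex and contains $\Omega$. If $x_n\to x^*$ in norm, then $x^*\in\Omega$.*

*Proof.* Put $u_n^0=x_n$, $u_n^k=T^{F_k}_{r_{k,n}}u_n^{k-1}$, and $v_n=P_C(u_n-\lambda_nAy_n)$. Estimates (3.8) and (3.19) of [7] do not depend on how $x_n$ is selected. For $z\in\Omega$, they give
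$$\|w_n-z\|^2\le\|x_n-z\|^2-(1-\alpha_n)\Big(\sum_{k=1}^M\|u_n^k-u_n^{k-1}\|^2+(1-\lambda_n^2L^2)\|u_n-y_n\|^2\Big). \tag{2.4}$$
The inequality defining $C_{n+1}$ is affine in $z$ after squaring, so the first assertion follows.

Let $x_n\to x^*$. Since $x_{n+1}\in C_{n+1}$, we have $w_n\to x^*$. By (2.4) and $\|v_n-y_n\|\le\|u_n-y_n\|$, all of $u_n^k,y_n,v_n$ tend to $x^*$. The formula for $w_n$ gives $Sx^*=x^*$. If $\lambda>0$ is a cluster point of $\{\lambda_n\}$, then $x^*=P_C(x^*-\lambda Ax^*)$, so $x^*\in\mathrm{VI}(C,A)$.

By (A2), $F_k(y,u_n^k)\le r_{k,n}^{-1}\langle y-u_n^k,u_n^k-u_n^{k-1}\rangle$, and (A4) yields $F_k(y,x^*)\le0$ for all $y\in C$. For $y_t=ty+(1-t)x^*$ with $0<t\le1$, it follows that $0=F_k(y_t,y_t)\le tF_k(y_t,y)$. Now (A3) gives $F_k(x^*,y)\ge0$. □

**Lemma 2.3** (Compare [23]). *Let $Q$ be a closed convex cone, $\rho>0$, $B=\{s\in Q:\|s\|\le\rho\}$, and $y\in H$. Then $s=P_By$ is the radial projection of $P_Qy$ onto the ball of radius $\rho$. Moreover, $y=s+a+b$, where*
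$$a\in-Q^*,\qquad b\in Q,\qquad\|s\|^2+2\rho\|b\|\le\|y\|^2.$$

*Proof.* Define $s$ as that radial projection, and put $a=y-P_Qy$ and $b=P_Qy-s$. Then $a\in-Q^*$, $b\in Q$, $\langle a,s\rangle=0$, and $\langle b,s\rangle=\rho\|b\|$. Hence $\langle a+b,z-s\rangle\le0$ for $z\in B$, so $s=P_By$. Expanding $\|s+(a+b)\|^2$ gives the inequality. □

**Lemma 2.4** (See [12, 24]). *For every $N\ge1$, there are orthogonal $\psi_1,\dots,\psi_N\in L^2(0,1)$ with mean zero and $\|\psi_i\|^2=1/N$ such that*
$$\max_{j\le N}|\psi_1+\dots+\psi_j|\ge\tfrac13\log(N+1)$$
*on a set of measure at least $1/4$.*

*Proof.* The vectors $v_i(l)=1/(\pi(l-i+\frac12))$ are orthonormal in $\ell^2(\mathbb Z)$. Indeed, $\sum_l(l+\frac12)^{-2}=\pi^2$, and the mixed sums telescope after a partial fraction decomposition.

Choose disjoint sets $G_l\subset(0,1)$, $l\in\mathbb Z$, of positive measure, with $|G_l|=1/(2N)$ for $1\le l\le N$. Let $g_l$ equal $\pm|G_l|^{-1/2}$ on two halves of $G_l$ and vanish elsewhere. Put $\psi_i=N^{-1/2}\sum_lv_i(l)g_l$. For $N/2\le l\le N$, we have on $G_l$
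$$|\psi_1+\dots+\psi_l|=\frac{\sqrt2}{\pi}\sum_{i=0}^{l-1}\frac1{i+1/2}\ge\frac{\sqrt2}{\pi}\log(2l+1)\ge\frac13\log(N+1).$$
These sets have total measure at least $1/4$. □

For a finite or infinite real sequence $\xi=(\xi_1,\xi_2,\dots)$ and $1\le r<\infty$, put $\xi_0=0$ and
$$V_r(\xi)=\sup_{0\le i_0<\dots<i_m}\Big(\sum_{l=1}^m|\xi_{i_l}-\xi_{i_{l-1}}|^r\Big)^{1/r}.$$
Then $\sup_i|\xi_i|\le V_r(\xi)$, and a sequence with $V_r(\xi)<\infty$ converges. We call a martingale *finite* if it has finitely many terms, each taking finitely many values.

**Lemma 2.5** (See [19, Section 4.1], [25, 26]). *Consider all finite real martingales $X=(X_1,\dots,X_n)$, with $n$ arbitrary.*

(1) *Doob's inequality $\mathbb E\max_iX_i^2\le4\,\mathbb EX_n^2$ holds, and $4$ is the smallest valid constant.*

(2) *For $r>2$, Lépingle's inequality $\mathbb EV_r(X)^2\le\beta_r\,\mathbb EX_n^2$ holds with $\beta_r$ depending only on $r$. For $r\le2$, there is no such constant.*

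## 3. Main Results

Rule (1.6) makes each increment $x_{n+1}-x_n$ form a nonobtuse angle with $x_n-x_0$. Partial sums of orthogonal series share this property, so it does not control pointwise oscillation. We keep (1.5) and add to the anchor a small vector that records the past upward and downward movements of the iterates. In all proofs we translate so that $x_0=0$.

**Theorem 3.1.** *Consider a problem in $H$, with parameters satisfying (2.3). Let $K\subset H$ be an obtuse closed convex cone, $x_0\in H$, $d=\operatorname{dist}(x_0,\Omega)$, and $\delta>0$. For $j\ge0$ and $\sigma=\pm1$, put*
$$\rho_j=2^{-j}\delta,\qquad c_j=2^{-j-4},\qquad B_{j,\sigma}=\{s\in\sigma K:\|s\|\le\rho_j\}.$$
*Let $C_1=C$, define $C_2,C_3,\dots$ by (1.5), and for $n\ge0$ set*
$$\begin{aligned}
s_n^{j,\sigma}&=\begin{cases}0,&n\le j,\\P_{B_{j,\sigma}}(s_{n-1}^{j,\sigma}+x_n-x_{n-1}),&n>j,\end{cases}\\
e_n&=\sum_{j,\sigma}c_js_n^{j,\sigma},\\
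x_{n+1}&=P_{C_{n+1}}(x_0+e_n).
\end{aligned}\tag{3.1}$$
*Then $\|e_n\|\le\delta/6$ for all $n$, and the following statements hold.*

(1) *The sequence $\{x_n\}$ converges in norm to some $x^*\in\Omega$ with $\|x^*-P_\Omega x_0\|\le\delta/6$.*

(2) *There are $h\in K$ and positive numbers $\varepsilon_n\to0$ such that*
$$-\varepsilon_nh\le x_n-x^*\le\varepsilon_nh,\quad\forall n. \tag{3.2}$$

(3) *If $H=L^2(\mu)$ and $K$ is the cone of nonnegative functions, then*
$$\Big\|\sup_n|x_n-x_0|\Big\|\le d\Big(60+3\log^+\frac d\delta\Big). \tag{3.3}$$

*Proof.* The sequence is well defined by Lemma 2.2. Put $\Delta_n=x_n-x_{n-1}$, $p_0=0$, and $p_n=P_{C_n}0$ for $n\ge1$. We have $\sum_{j,\sigma}c_j=1/4$ and $\sum_{j,\sigma}c_j\rho_j=\delta/6$. Since $s_{n-1}^{j,\sigma}\in B_{j,\sigma}$ and projections are nonexpansive,
$$\|e_n\|\le\frac\delta6,\qquad\|e_n-e_{n-1}\|\le\frac14\|\Delta_n\|,\qquad\|x_n-p_n\|\le\|e_{n-1}\|. \tag{3.4}$$
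Since $\Omega\subset C_n$, inequality (2.2) gives
$$\|p_n\|\le d,\qquad\|p_n-p_m\|^2\le\|p_n\|^2-\|p_m\|^2\quad(m\le n). \tag{3.5}$$
The argument has four steps.

*Step 1. We prove that $\|x_N\|\le2d$ and*
$$\sum_{j,\sigma}c_j\Big(\|s_N^{j,\sigma}\|^2+2\rho_j\sum_{n=1}^N\|b_n^{j,\sigma}\|\Big)+\frac14\sum_{n=1}^N\|\Delta_n\|^2\le\|x_N\|^2, \tag{3.6}$$
*where the vectors $b_n^{j,\sigma}$ are defined below.*

Fix $j,\sigma$ and omit these superscripts. For $n>j$, Lemma 2.3 gives
$$s_{n-1}+\Delta_n=s_n+a_n+b_n,\qquad a_n\in-\sigma K^*,\quad b_n\in\sigma K, \tag{3.7}$$
together with
$$\|s_n\|^2-\|s_{n-1}\|^2+2\rho_j\|b_n\|\le2\langle s_{n-1},\Delta_n\rangle+\|\Delta_n\|^2. \tag{3.8}$$
For $1\le n\le j$, put $b_n=0$, so that (3.8) remains true.

Write $Q_N=\sum_{n=1}^N\|\Delta_n\|^2$. Multiplying (3.8) by $c_j$ and summing over $j,\sigma,n$ shows that the first sum in (3.6) is at most
$$2\sum_{n=1}^N\langle e_{n-1},\Delta_n\rangle+\frac14Q_N. \tag{3.9}$$
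For $n\ge2$, we have $x_{n-1}=P_{C_{n-1}}e_{n-2}$ and $x_n\in C_{n-1}$. Hence (2.1) and (3.4) imply
$$\langle e_{n-1},\Delta_n\rangle\le\langle x_{n-1},\Delta_n\rangle+\tfrac14\|\Delta_{n-1}\|\|\Delta_n\|.$$
For $n=1$, both inner products vanish. Therefore
$$2\sum_{n=1}^N\langle e_{n-1},\Delta_n\rangle\le2\sum_{n=1}^N\langle x_{n-1},\Delta_n\rangle+\frac12Q_N=\|x_N\|^2-\frac12Q_N.$$
With (3.9), this proves (3.6).

By the Cauchy–Schwarz inequality and (3.6),
$$\|e_N\|^2\le\frac14\sum_{j,\sigma}c_j\|s_N^{j,\sigma}\|^2\le\frac14\|x_N\|^2.$$
Thus $\|x_{N+1}\|\le d+\frac12\|x_N\|$ by (3.4) and (3.5), and $\|x_N\|\le2d$ by induction. In particular, $\sum_n\|b_n^{j,\sigma}\|<\infty$ for all $j,\sigma$.

*Step 2. We prove (1).*

Fix $j,\sigma$. Summing (3.7) gives
$$x_n-x_m=s_n-s_m+\sum_{m<i\le n}a_i+\sum_{m<i\le n}b_i,\qquad j\le m\le n. \tag{3.10}$$
By Step 1, the partial sums $Z_n=\sum_{j<i\le n}a_i$ are bounded. Because $K^*\subset K$, any two of the $a_i$ have a nonnegative inner product. Hence
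$$\|Z_n-Z_m\|^2\le\|Z_n\|^2-\|Z_m\|^2,\qquad m\le n,$$
so $\sum_ia_i$ converges in norm. Now (3.10) gives $\limsup_{m,n\to\infty}\|x_n-x_m\|\le2\rho_j$. As $j$ is arbitrary, $x_n$ converges in norm, and its limit $x^*$ lies in $\Omega$ by Lemma 2.2.

Let $z=P_\Omega0$. From $\langle e_{n-1}-x_n,z-x_n\rangle\le0$ we obtain $\langle x^*,x^*-z\rangle\le\frac\delta6\|x^*-z\|$. Also $\langle z,x^*-z\rangle\ge0$ by (2.1). Subtracting gives $\|x^*-z\|\le\delta/6$.

*Step 3. We prove (2).*

For $j\le m\le N$, define
$$h^{j,\sigma}_{m,N}=\sigma\Big(s_m-\sum_{m<i\le N}a_i\Big)=\sigma\Big(s_N+\sum_{m<i\le N}b_i-(x_N-x_m)\Big). \tag{3.11}$$
All the vectors $\sigma s_i$, $\sigma b_i$, and $-\sigma a_i$ belong to $K$. Thus $h^{j,\sigma}_{m,N}\in K$, and (3.10) yields
$$-\sigma(x_n-x_m)\le\sigma\Big(s_m-\sum_{m<i\le n}a_i\Big)\le h^{j,\sigma}_{m,N},\qquad m\le n\le N.$$
With $h^j_{m,N}=h^{j,1}_{m,N}+h^{j,-1}_{m,N}$, we obtain
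$$\pm(x_n-x_m)\le h^j_{m,N},\qquad m\le n\le N. \tag{3.12}$$

By Step 2 and the first expression in (3.11), $h^j_{m,N}$ converges as $N\to\infty$ to some $h^j_{m,\infty}\in K$, and $\limsup_m\|h^j_{m,\infty}\|\le2\rho_j$. Choose $0=m_0<m_1<\cdots$ so that $h_j=h^j_{m_j,\infty}$ has norm at most $3\rho_j$ for $j\ge1$.

Since $K$ is closed, (3.12) gives $\pm(x_n-x_{m_j})\le h_j$ for $n\ge m_j$, and then $\pm(x^*-x_{m_j})\le h_j$. Hence $\pm(x_n-x^*)\le2h_j$ for $n\ge m_j$. The series $h=\sum_j(j+1)h_j$ converges, and $(j+1)h_j\le h$. So (3.2) holds with $\varepsilon_n=2/(j+1)$ for $m_j\le n<m_{j+1}$.

*Step 4. We prove (3).*

Only $j=0$ is needed. Put $\ell_n=\sum_{i\le n}(\|b_i^{0,1}\|+\|b_i^{0,-1}\|)$. Step 1 gives
$$\|s_n^{0,\sigma}\|\le\min\{\delta,8d\},\qquad\ell_n\le32d^2/\delta.$$
By the second expression in (3.11),
$$\|h^0_{m,m'}\|\le2\min\{\delta,8d\}+(\ell_{m'}-\ell_m)+2\|x_{m'}-x_m\|. \tag{3.13}$$
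Fix $N$. If $d\le\delta$, then (3.12) and (3.13) give $\|\max_{n\le N}|x_n|\|\le\|h^0_{0,N}\|\le52d$.

Suppose that $d>\delta$. The numbers $\tau_n=\|p_n\|^2+\delta\ell_n$ are at most $33d^2$, and both summands are nondecreasing. Divide $\{0,\dots,N\}$ into consecutive blocks according to the value of $\lfloor\tau_n/\delta^2\rfloor$. There are $J\le34d^2/\delta^2$ blocks.

On a block $[m,m']$, we have $\ell_{m'}-\ell_m\le\delta$ and, by (3.5), $\|p_{m'}-p_m\|\le\delta$. Hence $\|x_{m'}-x_m\|\le4\delta/3$. By (3.4), (3.12), and (3.13),
$$\Big\|\max_{m\le n\le m'}|x_n-p_m|\Big\|\le\|h^0_{m,m'}\|+\|x_m-p_m\|\le9\delta.$$
The maximum of these $J$ functions therefore has norm at most $9\delta\sqrt J\le53d$.

It remains to bound the points $q_0=0,q_1,\dots,q_{J-1}$ obtained by evaluating $p_m$ at the left ends of the blocks. We use the Rademacher–Menshov argument [24]. Each $q_i$ is a sum of increments $q_{(l+1)2^k}-q_{l2^k}$, with at most one increment for each $k$ satisfying $2^k<J$. For fixed $k$, the squared norms of these increments sum to at most $d^2$, by (3.5). Thus $\|\max_i|q_i|\|\le d(1+\log_2J)$, and
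$$\Big\|\max_{n\le N}|x_n|\Big\|\le d\big(54+\log_234+2\log_2(d/\delta)\big)\le d\big(60+3\log(d/\delta)\big).$$
Letting $N\to\infty$ finishes the proof. □

**Corollary 3.2.** *In Theorem 3.1, let $K$ be the cone of nonnegative functions. If $H=L^2(\mu)$, then $x_n\to x^*$ almost everywhere. If $H=H_0^1(U)$ or $H^s(\mathbb R^m)$ as in Section 2, then the quasi-continuous representatives converge outside a set of zero capacity for that space.*

*Proof.* In (3.2), $h$ is finite almost everywhere. In the Sobolev cases, its quasi-continuous representative is finite quasi-everywhere. An almost everywhere inequality between quasi-continuous functions holds quasi-everywhere, and a countable union of sets of zero capacity has zero capacity; see [27]. □

We next show that $\delta>0$ is necessary for every algorithm. A *method* is a deterministic procedure that knows $x_0,C,M,L$ and works in rounds. In round $n$, it makes finitely many evaluations of $S$, $A$, or the resolvents, and then outputs $x_n\in H$. Its queries and outputs may depend in any way on the previous answers. By adding unused queries, we may assume that every round contains at least one.

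Let $f:H\to\mathbb R$ be continuous and convex and attain its minimum, and let $\operatorname{prox}_{rf}q$ be the minimizer of $rf+\frac12\|\cdot-q\|^2$. The *simple problem* $f$ is
$$C=H,\quad M=L=1,\quad F_1(x,y)=f(y)-f(x),\quad S=\operatorname{prox}_f,\quad A=I-\operatorname{prox}_f.$$
Here $T_r^{F_1}=\operatorname{prox}_{rf}$, so every query amounts to evaluating some $\operatorname{prox}_{rf}q$. Each of the three solution sets in (1.3) equals $\operatorname{argmin}f$. Lower bounds for simple problems thus apply to each of the three problem types separately.

**Lemma 3.3.** *Suppose that a method converges in norm to a solution on every simple problem. Let $\|\phi\|=1$ and $\eta_0,\eta_1,\ldots>0$. Let $D_1\supset D_2\supset\cdots$ be closed convex sets with a common point and with $D_j+\mathbb R\phi=D_j$. Then there are simple problems $f_j,f$, numbers $t_j,t\in[0,\eta_0]$, and indices $n_1<n_2<\cdots$ such that*
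$$\operatorname{argmin}f_j=\{x\in D_j:\langle x,\phi\rangle=t_j\},\qquad\operatorname{argmin}f=\Big\{x\in\bigcap_jD_j:\langle x,\phi\rangle=t\Big\},$$
*and $\|x_{n_j}-z_j\|\le\eta_j$. Here $x_n$ are the outputs on $f$, and $z_j$ is the limit of the outputs on $f_j$. The set $D_{j+1}$ may be chosen after $z_1,\dots,z_j$ are known.*

*Proof.* We first describe how to answer queries, given a current set $D$ from the sequence. Start with $I_0=[0,\eta_0]$ and $g_0=0$. At the $m$th query $(q_m,r_m)$, choose a nondegenerate closed interval $I_m\subset I_{m-1}$, of at most half the length, that omits $\langle q_m,\phi\rangle$. Put
$$E_m=\{x\in D:\langle x,\phi\rangle\in I_m\},\qquad g_m=\max\{g_{m-1},\kappa_m\operatorname{dist}(\cdot,E_m)^2\},$$
and answer $o_m=\operatorname{prox}_{r_mg_m}q_m$. The number $\kappa_m\in(0,1]$ is chosen so that
$$\kappa_m\operatorname{dist}(o_i,E_m)^2\le g_i(o_i),\qquad1\le i<m. \tag{3.14}$$
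The current set will only decrease, so the $E_m$ are nonempty and nested.

The choice (3.14) is possible provided that $g_i(o_i)>0$ for all $i<m$. This property persists. If $g_m(o_m)=0$, then $o_m\in E_m$ and $0\le g_m\le\|\cdot-o_m\|^2$. Hence $\partial g_m(o_m)=\{0\}$ and $q_m=o_m\in E_m$, contrary to the choice of $I_m$.

Consider an infinite run of this procedure with $E=\bigcap_mE_m\ne\emptyset$, and put $g=\sup_mg_m$. This function is convex and satisfies $0\le g\le\operatorname{dist}(\cdot,E)^2$, so it is continuous. Its zero set is $E$. We have $g\ge g_m$, and $g(o_m)=g_m(o_m)$ by (3.14). Therefore $o_m=\operatorname{prox}_{r_mg}q_m$ for every $m$. The run is thus the actual run of the method on the simple problem $g$.

Now put $n_0=0$, and suppose that the first $n_{j-1}$ rounds have been fixed. Continue forever with $D=D_j$. This defines $f_j$, $t_j$, and $z_j$. Choose $n_j>n_{j-1}$ so that the output of round $n_j$ is within $\eta_j$ of $z_j$. Retain the rounds up to $n_j$ and discard the later ones. The rounds retained over all $j$ form an infinite run, which defines $f$ and $t$. □

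**Theorem 3.4.** *Let $H=L^2(0,1)$, $x_0\in H$, and $\delta\ge0$. Suppose that, on every simple problem, a method converges in norm to a solution within distance $\delta$ of $P_\Omega x_0$.*

(1) *If $\delta=0$, then on some simple problem $\sup_n|x_n(\omega)|=\infty$ for almost every $\omega$.*

(2) *If $\delta>0$ and $R\ge200\delta$, then on some simple problem with $\operatorname{dist}(x_0,\Omega)\le R$,*
$$\Big\|\sup_n|x_n-x_0|\Big\|\ge\frac R{24}\log\frac R\delta.$$

*Proof.* Given orthogonal functions $\zeta_i$ with mean zero and $\sum_i\|\zeta_i\|^2<\infty$, put
$$\Sigma_j=\sum_{i\le j}\zeta_i,\qquad D_j=\{x:\langle x,\zeta_i\rangle=\|\zeta_i\|^2\text{ for }i\le j\}.$$
These sets have the common point $\sum_i\zeta_i$. Apply Lemma 3.3 with the constant function $\phi=1$. The point of least norm in $\operatorname{argmin}f_j$ is $\Sigma_j+t_j$, so
$$\|x_{n_j}-\Sigma_j-t_j\|\le\delta+\eta_j. \tag{3.15}$$

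(1) For $k\ge1$, take the system of Lemma 2.4 with $\log(N_k+1)\ge4^k$, and multiply it by $2^{-k}$. Realize these systems as independent blocks on $(0,1)$, and list them consecutively as $\zeta_1,\zeta_2,\dots$. They are orthogonal, and $\sum_i\|\zeta_i\|^2=\sum_k4^{-k}$.

Along the $k$th block, the partial sums oscillate by at least $2^k/3$ on a set of measure at least $1/4$. These sets are independent. By the second Borel–Cantelli lemma, $\sup_j|\Sigma_j|=\infty$ almost everywhere. With $\eta_j=2^{-j}$, inequality (3.15) shows that $\sum_j|x_{n_j}-\Sigma_j-t_j|$ is finite almost everywhere. Since $0\le t_j\le1$, the assertion follows.

(2) Put $N=\lfloor R/\delta\rfloor$. Take $\zeta_i=(R/2)\psi_i$ from Lemma 2.4 for $i\le N$, and $\zeta_i=0$ afterwards. Let all $\eta_j$ equal $\delta/2$. The solution $\Sigma_N+t$ has norm at most $R$, and (3.15) gives $\|x_{n_j}-\Sigma_j\|\le2\delta$. Therefore
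$$\Big\|\sup_n|x_n|\Big\|\ge\Big\|\max_{j\le N}|\Sigma_j|\Big\|-2\delta\sqrt N\ge\frac R{12}\log\frac R\delta-2\sqrt{R\delta}.$$
For $R/\delta\ge200$, the last expression is at least $\frac R{24}\log(R/\delta)$. □

Finally, we allow any solution as the limit. A *chain* is a finite sequence $\pi=(D_1,\dots,D_n)$ of nonempty closed convex sets with $D_1\supset\dots\supset D_n$. We write $\pi|k$ for its first $k$ terms, with $\pi|k=\pi$ when $k\ge n$.

**Lemma 3.5.** *Let $\Gamma:H\to[0,\infty)$, and let $\Phi_n:H^n\to[0,\infty]$ be convex and lower semicontinuous. Suppose that, for some $\theta>0$,*
$$\theta\|x_n\|^2\le\Phi_n(x_1,\dots,x_n)\le\Phi_{n+1}(x_1,\dots,x_{n+1})$$
*always holds, and that $\mathbb E\Phi_n(X_1,\dots,X_n)\le\mathbb E\Gamma(X_n)$ for every finite $H$-valued martingale. Then one can assign to every chain $\pi=(D_1,\dots,D_n)$ a point $\chi(\pi)\in D_n$ so that*
$$\Phi_n(\chi(\pi|1),\dots,\chi(\pi|n))\le\Gamma(z),\quad\forall z\in D_n. \tag{3.16}$$

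*Proof.* The martingale that starts at $x_1$ and has independent symmetric increments $\pm(x_{i+1}-x_i)$ follows the path $(x_1,\dots,x_n)$ with positive probability. Hence $\Phi_n$ is finite, and therefore continuous. Constant martingales give $\theta\|z\|^2\le\Gamma(z)$.

For each chain, fix $z_\pi\in D_n$ and put $W_\pi=\{x\in D_n:\theta\|x\|^2\le\Gamma(z_\pi)\}$. This set is weakly compact and contains $z_\pi$. Each pair $(\pi,z)$ in (3.16) defines a closed subset of the compact product $\prod_\pi W_\pi$. It is therefore enough to satisfy finitely many pairs $(\pi^i,z^i)$.

Let $\mathcal T$ be the finite set of all initial segments of the chains $\pi^i$. Enlarge the list of pairs to include $(\pi,z_\pi)$ for every $\pi\in\mathcal T$. Any selection on $\mathcal T$ satisfying the enlarged list has $\chi(\pi)\in W_\pi$, and it can be extended by $\chi(\pi)=z_\pi$ outside $\mathcal T$. We seek one in the compact convex set
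$$\mathcal Y=\prod_{\pi\in\mathcal T}\operatorname{conv}\{z^i:\pi\text{ is an initial segment of }\pi^i\}.$$
Each factor is contained in the last set of its chain. Let $G_i(\chi)$ be the left side of (3.16) minus the right side, for the $i$th pair. The minimax theorem gives
$$\min_{\chi\in\mathcal Y}\max_iG_i(\chi)=\max_\nu\min_{\chi\in\mathcal Y}\sum_i\nu_iG_i(\chi), \tag{3.17}$$
where $\nu$ ranges over probability vectors.

Fix $\nu$ and draw $i$ with law $\nu$. Let $\chi(\pi)$ be the conditional mean of $z^i$, given that $\pi$ is an initial segment of $\pi^i$. If this event has probability zero, put $\chi(\pi)=z_\pi$. Then $\chi\in\mathcal Y$. If $N$ is the greatest length of a listed chain, the variables
$$X_k=\mathbb E\big[z^i\,\big|\,(\pi^i|k)\big]\quad(k\le N),\qquad X_{N+1}=z^i$$
form a finite martingale. Almost surely, $X_k=\chi(\pi^i|k)$ for all $k$ up to the length of $\pi^i$. Hence
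$$\sum_i\nu_iG_i(\chi)\le\mathbb E\Phi_{N+1}(X_1,\dots,X_{N+1})-\mathbb E\Gamma(X_{N+1})\le0.$$
Thus the value in (3.17) is nonpositive, as required. □

A *path functional* is a sequence of convex functions $\Psi_n:\mathbb R^n\to[0,\infty)$ such that
$$\Psi_m(\xi_{i_1},\dots,\xi_{i_m})\le\Psi_n(\xi_1,\dots,\xi_n),\qquad1\le i_1<\dots<i_m\le n.$$
For an infinite sequence, put $\Psi(\xi)=\sup_n\Psi_n(\xi_1,\dots,\xi_n)$. Examples are $\sup_i\xi_i^2$ and $V_r(\xi)^2$.

**Theorem 3.6.** *Let $H=L^2(0,1)$ and $x_0\in H$. Let $\Psi$ be a path functional, and let $\gamma:\mathbb R\to[0,\infty)$ be continuous with $\sup_t\gamma(t)/(1+t^2)<\infty$. The following statements are equivalent.*

(a) *Every finite real martingale satisfies $\mathbb E\Psi_n(X_1,\dots,X_n)\le\mathbb E\gamma(X_n)$.*

(b) *For every $\varepsilon>0$, there is a method that, on every problem, converges in norm to a point of $\Omega$ and satisfies*
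$$\int_0^1\Psi(x_1-x_0,x_2-x_0,\dots)\le\int_0^1\gamma(z-x_0)+\varepsilon\|z-x_0\|^2,\quad\forall z\in\Omega. \tag{3.18}$$

*When they hold, the method can be taken to be (1.5) with a suitable selection $x_n\in C_n$, and to converge almost everywhere as well.*

*Proof.* *Step 1. We show that (a) implies (b) and the last assertion.*

Define
$$\Phi_n(x_1,\dots,x_n)=\int_0^1\Big(\Psi_n(x_1,\dots,x_n)+\frac\varepsilon{\beta_3}V_3(x_1,\dots,x_n)^2\Big),\qquad\Gamma(z)=\int_0^1\gamma(z)+\varepsilon\|z\|^2.$$
The function $\Gamma$ is finite. Each $\Phi_n$ is convex, and it is lower semicontinuous by Fatou's lemma. A finite $H$-valued martingale becomes a finite real martingale when evaluated at almost any $\omega\in(0,1)$. Integrating (a) and Lemma 2.5(2) over $\omega$ shows that Lemma 3.5 applies, with $\theta=\varepsilon/\beta_3$.

Run (1.5) with $x_n=\chi(C_1,\dots,C_n)$. Since $\Omega\subset C_n$, inequality (3.16) and monotone convergence give (3.18). They also give $V_3(x_1,x_2,\dots)\in L^2$. The iterates therefore converge almost everywhere and are dominated in $L^2$, so they converge in norm. Their limit belongs to $\Omega$ by Lemma 2.2.

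*Step 2. We show that (b) implies (a).*

Fix a finite martingale $(X_1,\dots,X_N)$, a number $\varepsilon>0$, and a method as in (b). Let $\phi$ take the values $\pm1$ and have mean zero. We apply Lemma 3.3 with all $\eta_j$ equal to some $\eta>0$. At the same time, we construct on $(0,1)$ a copy $(Y_1,\dots,Y_N)$ of the martingale. Write $\mathcal F_j=\sigma(Y_1,\dots,Y_j)$, with $\mathcal F_0$ trivial.

Suppose that $Y_1,\dots,Y_j$ and $z_1,\dots,z_j$ are known, where $0\le j<N$. Each atom $G$ of $\mathcal F_j$ corresponds to a path of $(X_1,\dots,X_j)$. Let $\nu_l$ be the positive conditional probabilities of the next values along that path. By Lyapunov's convexity theorem for nonatomic vector measures, $G$ has a partition into sets $G_l$ such that
$$\int_{G_l}g=\nu_l\int_Gg,\qquad g\in\{1,\phi,z_1,\dots,z_j\}. \tag{3.19}$$
Give $Y_{j+1}$ the corresponding value on $G_l$, and put
$$D_{j+1}=\{x:\mathbb E[x\mid\mathcal F_{j+1}]=Y_{j+1}\}.$$
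These closed affine sets are nested, by the martingale property. They are invariant under $\mathbb R\phi$, because (3.19) gives $\mathbb E[\phi\mid\mathcal F_{j+1}]=0$. Lemma 3.3 now supplies $z_{j+1}\in D_{j+1}$. For $j>N$, take $D_j=D_N$.

By (3.19),
$$\mathbb E[z_j\mid\mathcal F_N]=\mathbb E[z_j\mid\mathcal F_j]=Y_j,\qquad j\le N.$$
Let $\nu_*>0$ be the least positive probability of a path of $(X_1,\dots,X_N)$. Every atom of $\mathcal F_N$ has measure at least $\nu_*$. Hence $\widetilde Y_j=\mathbb E[x_{n_j}\mid\mathcal F_N]$ satisfies $|\widetilde Y_j-Y_j|\le\eta/\sqrt{\nu_*}$.

The final simple problem has the solution $Y_N+t\phi$, where $0\le t\le\eta$. Jensen's inequality, the subsequence property of $\Psi$, and (3.18) give
$$\int_0^1\Psi_N(\widetilde Y_1,\dots,\widetilde Y_N)\le\int_0^1\Psi_N(x_{n_1},\dots,x_{n_N})\le\int_0^1\gamma(Y_N+t\phi)+\varepsilon\|Y_N+t\phi\|^2.$$
The law of $(Y_1,\dots,Y_N)$ is fixed and finitely supported, and $\Psi_N$ and $\gamma$ are continuous. Letting first $\eta\to0$ and then $\varepsilon\to0$ proves (a). □

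**Corollary 3.7.** *Consider methods in $L^2(0,1)$ that converge in norm to a solution on every problem.*

(1) *For every $\kappa>2$, some such method always satisfies*
$$\Big\|\sup_n|x_n-x_0|\Big\|\le\kappa\operatorname{dist}(x_0,\Omega).$$
*For $\kappa<2$, none does.*

(2) *Let $1\le r<\infty$. Some such method always satisfies*
$$\|V_r(x_1-x_0,x_2-x_0,\dots)\|\le\kappa\operatorname{dist}(x_0,\Omega),$$
*with a constant $\kappa$ independent of the problem, if and only if $r>2$.*

*Proof.* Apply Theorem 3.6 with $\Psi(\xi)=\sup_i\xi_i^2$ or $\Psi(\xi)=V_r(\xi)^2$, and with $\gamma$ a multiple of $t^2$. Then use Lemma 2.5. □

*Remark 3.8.* Theorem 3.4(1) applies to the schemes of [5, 7, 8, 9], so none of them converges almost everywhere on all problems. Theorem 3.1 obtains almost everywhere convergence under the hypotheses of [7, Theorem 3.1], at the cost of an arbitrarily small change in the limit. Taking $A=0$ and all $F_k=0$ gives the corresponding modification of (1.4). In $L^2$, the additional work in round $n$ consists of forming $2n$ positive or negative parts, rescaling them, and adding them. No further evaluation of the problem data is required.

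*Remark 3.9.* Scheme (3.1) is explicit, whereas the selection in Theorem 3.6 is obtained by compactness. The lower bounds are proved for deterministic methods. We have not decided whether $\kappa=2$ is attained in Corollary 3.7(1).
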